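\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, mathtools, amssymb, amsthm, upgreek, bbm}
\usepackage{enumitem, hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Lv}{\mathsf{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dtv}{d_{\mathrm{tv}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Hess}{\mathrm{Hess}\,}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
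\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Unif}{\mathrm{Unif}}

\title{Uniform ergodicity of geodesic slice sampling with polynomial constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geodesic slice sampler is known to be uniformly ergodic for bounded densities with compact support. However, the number of steps in the available guarantee is in general exponential in the dimension and in the oscillation of the log-density. We prove a bound with polynomial constants. On a compact manifold it holds for every Lipschitz log-density and all hyperparameters, and the rate is expressed through the dimension, the diameter, the Lipschitz constant, a lower bound on the sectional curvature and the log-Sobolev constant. The result extends to discontinuous densities and to supports with boundary. For a natural class of targets on Stiefel manifolds it determines the mixing time from the worst starting point up to logarithmic factors. The proof shows that one transition, including stepping-out and shrinkage, contracts relative entropy.
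\end{abstract}

\section{Introduction}
A Markov chain used for sampling has to be started somewhere, and usually little is known about the quality of the starting point. Guarantees that hold for all starting points are therefore of particular value. A kernel $K$ with invariant distribution $\pi$ is called uniformly ergodic if
\begin{equation}\label{Eq: UE}
	\sup_{x} \dtv\big(K^n(x,\cdot),\pi\big)\le C_0\,\rho^n,\qquad n\in\mathbb N,
\end{equation}
for some $C_0<\infty$ and $\rho<1$. The mixing time $n_{\mathrm{mix}}$, the first $n$ for which the left hand side is at most $1/4$, is then at most of order $(1-\rho)^{-1}\log(2+C_0)$. In high dimension the usefulness of \eqref{Eq: UE} depends on how these constants scale.

We study this question for the geodesic slice sampler of Durmus, Gruffaz, Hasenpflug and Rudolf \cite{DGHR}. It targets a density $p$ with respect to the Riemannian measure $\nu$ of a $d$-dimensional manifold $\M$, by applying Neal's stepping-out and shrinkage procedures \cite{Neal} along a random geodesic. The stepping-out procedure uses at most $m$ intervals of length $w$. Hasenpflug \cite[Theorem 1]{H} proved \eqref{Eq: UE} for bounded $p$ with compact support, with $C_0=1$ and the rate
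\begin{equation}\label{Eq: old rate}
	\rho_0=1-\frac{\varepsilon_0}{\min\{mw,\lambda\}}\cdot\frac1{\kappa_0\,\omega_{d-1}}\cdot\frac{\sup_{t>0}t\,\nu(p>t)}{\|p\|_\infty}.
\end{equation}
Here $\omega_{d-1}$ is the volume of the unit sphere in $\R^d$, $\kappa_0$ is the Bishop--Gromov bound for the volume density in polar coordinates, and $\lambda$ is defined in Section \ref{S: main}. It is assumed there that, with probability at least $\varepsilon_0$, the stepping-out interval covers the level set along the geodesic up to the cut time.

Suppose that $\M$ is compact with diameter $D$ and that $\inf p>0$. Then $\lambda=\infty$, the covering assumption forces $mw\ge D$, and
\begin{equation}\label{Eq: old rate bound}
	1-\rho_0\le\frac{\nu(\M)}{D\kappa_0\,\omega_{d-1}}\cdot\frac{\int p\,\d\nu}{\nu(\M)\|p\|_\infty}.
\end{equation}
Both factors are at most one. The first is exponentially small in $d$ already on the flat torus. The second is typically exponentially small in the oscillation of $\log p$.

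Our main result removes both exponential losses. For instance, let $\M$ be compact with non-negative sectional curvature, let $\log p$ be $G$-Lipschitz, and let $\pi$ satisfy a log-Sobolev inequality with constant $\alpha$. We show that for all $m$ and $w$ the bound \eqref{Eq: UE} holds with a polynomial prefactor and
\[
	\frac1{1-\rho}\le C\log^2(e+Gmw)\left[(1+GD)\Big(1+\frac\beta\alpha\Big)+\frac{G^2}{\alpha}+\frac{d}{\alpha(mw)^2}\right].
\]
The constant $C$ is absolute. One may always take $\beta=G^2$, or else any non-negative upper bound for the Hessian of $\log p$. On the Stiefel and Grassmann manifolds of $k$-frames and $k$-planes in $\R^N$, with $\sqrt k\le mw\le N^2$, this gives
\[
	n_{\mathrm{mix}}\le C(1+sk)\log^3N
\]
for all targets with $\|\Hess\log p\|\le s\le(N-2)/4$. A von Mises--Fisher distribution in this class needs order $sk$ steps, whereas \eqref{Eq: old rate} guarantees mixing only after order $e^{3sk/32}$ steps at best.

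The general statement, Theorem \ref{Thm: main}, applies whenever the theorem of \cite{H} does. It does not give a better rate for every target, and it uses sectional curvature where \cite{H} uses Ricci curvature. Some regularity is unavoidable for a polynomial rate, because the class treated in \cite{H} contains chains whose mixing time is exponential in $d$, see Remark \ref{R: space}.

We turn to related work. On the sphere, uniform ergodicity goes back to \cite{HHKR}. Dimension independent Wasserstein rates for the uniform distribution are proved in \cite{SS} for the sphere, and in \cite{MS} for geodesic walks in positive curvature. Jiang \cite{J} obtains polynomial mixing times for a geodesic Metropolis algorithm, also on Stiefel manifolds. His result needs a warm start, a Lipschitz gradient and a sufficiently small step size. For hit-and-run on convex bodies, the polynomial bounds in \cite{LV} depend on the distance of the starting point to the boundary. Kook and Vempala \cite{KV} bound its spectral gap by a duality argument, and Ascolani, Lavenant and Zanella \cite{ALZ} prove its entropy contraction for smooth strongly log-concave targets.

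Our proof uses an idea that Lu \cite{Lu} introduced for the underdamped Langevin dynamics in $\R^d$: the Hessian of an optimal transport potential, evaluated at the velocity, can be controlled by the conditional entropy of the velocity. It has since been applied to randomised Hamiltonian Monte Carlo \cite{MW,MSWW,BR}. A slice sampler does not follow a flow. It jumps between the components of a level set, with a law that depends on $p$ in a complicated way. We use that its output is nevertheless uniform within each component, and integrate by parts there against a weight that vanishes at the end points. A separate estimate of the first step, valid beyond cut points and conjugate points, turns the resulting entropy contraction into \eqref{Eq: UE}.

Section \ref{S: notation} collects notation and known facts. Section \ref{S: main} describes the sampler and contains the main result, its proof and a discussion. Four auxiliary lemmas are proved in the appendix.

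\section{Notation and manifold setting}\label{S: notation}
\paragraph{Basic notation.}
The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We write $\uppi$ for the circle constant, $\dtv(\mu,\pi)=\sup_{\mathsf A}|\mu(\mathsf A)-\pi(\mathsf A)|$, and $\KL(\mu\,|\,\pi)$ for the relative entropy. Pinsker's inequality states that $\dtv^2\le\KL/2$. Set
\[
	\Psi(x,y):=x\log(x/y)-x+y\ge0,\qquad x\ge0,\ y>0.
\]
For a non-negative random variable $\xi$, the function $y\mapsto\E\Psi(\xi,y)$ is minimal at $y=\E\xi$. In particular
\[
	\Ent_\pi f:=\int f\log f\,\d\pi-\int f\,\d\pi\,\log\int f\,\d\pi=\min_{y>0}\int\Psi(f,y)\,\d\pi.
\]

\paragraph{Manifold setting.}
Throughout, $\M$ is a connected, complete Riemannian manifold of dimension $d\ge2$, with Riemannian measure $\nu$, distance $\dist$ and curvature tensor $\mathcal R$. We denote by $\sigma^{(x)}$ the uniform distribution on the unit sphere of $T_x\M$ and put $\gamma_{(x,v)}(\theta)=\Exp_x(\theta v)$. By Liouville's theorem the geodesic flow preserves $\nu(\d x)\sigma^{(x)}(\d v)$. For this and the standard comparison theorems see \cite{Sakai}. We need the following further facts.
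\begin{enumerate}
\item \textbf{Random directions:} Let $V\sim\sigma^{(x)}$. For $z\in T_x\M$ and a symmetric form $Q<I$,
\begin{equation}\label{Eq: mgf}
	\E e^{\langle z,V\rangle}\le e^{|z|^2/(2d)},\qquad \E e^{\frac d2Q(V,V)}\le\det(I-Q)^{-1/2}.
\end{equation}
Indeed, write a standard Gaussian vector as $\sqrt S\,V$ with $S$ independent of $V$ and $\E S=d$. Then apply Jensen's inequality in $S$ to the convex functions $\cosh(\sqrt{S/d}\,\langle z,V\rangle)$ and $\exp(SQ(V,V)/2)$.

\item \textbf{Semiconcave functions:} A function $\phi$ is $\beta$-semiconcave along a unit speed geodesic $\gamma$ if $\phi(\gamma(\theta))-\beta\theta^2/2$ is concave. By the Alexandrov--Bangert theorem, a locally semiconcave function has a second order expansion at $\nu$-almost every point, see \cite[Section 3]{CMS}. Its quadratic part is denoted by $\Hess\phi$.

\item \textbf{Optimal maps:} The following is taken from \cite[Section 3, Proposition 4.1 and Theorem 4.2]{CMS}. Let $\psi$ be continuous on a compact set $\mathsf X\subseteq\M$. Then
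\[
	\phi(x):=\min_{y\in\mathsf X}\big\{\psi(y)+\tfrac12\dist(x,y)^2\big\}
\]
is locally Lipschitz and locally semiconcave. Where $\phi$ is differentiable, the minimiser is unique and equals $F(x):=\Exp_x(-\nabla\phi(x))$, and $r(x):=\dist(x,F(x))=|\nabla\phi(x)|$. Suppose that $F$ pushes a compactly supported probability measure $h_0\nu$ forward to $h_1\nu$. Then for $h_0\nu$-almost every $x$ the Hessian $H$ of $\frac12\dist(\cdot,F(x))^2$ at $x$ exists, $H-\Hess\phi(x)$ is positive definite, and
\[
	h_0(x)=h_1(F(x))\,\det\big(\d\Exp_x|_{-\nabla\phi(x)}\big)\det\big(H-\Hess\phi(x)\big).
\]
Assume that the sectional curvature is at least $-\kappa\le0$ along the geodesic from $x$ to $F(x)$. By volume comparison the first determinant is at most $(\sinh(\sqrt\kappa r)/(\sqrt\kappa r))^{d-1}\le e^{d\kappa r^2/6}$. By Hessian comparison $H\le\sqrt\kappa r\coth(\sqrt\kappa r)I\le(1+\kappa r^2/3)I$. Hence $Q:=\Hess\phi-\frac{\kappa r^2}3I$ satisfies $Q<I$ and
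\begin{equation}\label{Eq: Jacobian}
	\log\frac{h_0(x)}{h_1(F(x))}\le\log\det(I-Q)+\frac{d\kappa r^2}6 .
\end{equation}

\item \textbf{Log-Sobolev inequalities:} A compactly supported probability measure $\mu\ll\nu$ satisfies $\mathrm{LSI}(\alpha)$ if
\[
	\KL(e^\psi\mu\,|\,\mu)\le\frac1{2\alpha}\int|\nabla\psi|^2e^\psi\,\d\mu
\]
for all locally Lipschitz $\psi$ with $\int e^\psi\d\mu=1$. On compact $\M$, the normalisation of $p\nu$ satisfies $\mathrm{LSI}(\alpha)$ for some $\alpha>0$ if $\log p$ is bounded. By the Bakry--\'Emery criterion it does so for any $\alpha>0$ with $\mathrm{Ric}-\Hess\log p\ge\alpha I$. By the Holley--Stroock principle, multiplying an unnormalised density by a function with values in $[e^{-B},1]$ turns $\mathrm{LSI}(\alpha)$ into $\mathrm{LSI}(e^{-B}\alpha)$. See \cite{BGL} for these results. A log-concave distribution on $\R^d$ whose support has diameter $D$ satisfies $\mathrm{LSI}(c/D^2)$, see \cite{Bobkov}.
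\end{enumerate}

\section{Main result}\label{S: main}
Let $p:\M\to[0,\infty)$ be lower semicontinuous and bounded, and suppose that $\W:=\{p>0\}$ is non-empty and relatively compact. Put $D:=\mathrm{diam}(\W)$, $Z:=\int p\,\d\nu$ and $\pi:=Z^{-1}p\,\nu$. For $t\ge0$ and unit vectors $v\in T_x\M$ define the open sets
\[
	\Lv(t):=\{p>t\},\qquad \Lv(x,v,t):=\{\theta\in\R\mid\gamma_{(x,v)}(\theta)\in\Lv(t)\},
\]
and let $\lambda:=\sup_{(x,v)}\mathrm{diam}\,\Lv(x,v,0)$. We admit the same hyperparameters as \cite[Assumption A]{H}.

\begin{assumption}\label{A: hyper}
We have $w\in(0,\infty)$ and $m\in\mathbb N\cup\{\infty\}$, where $m=\infty$ is allowed only if $\lambda<\infty$.
\end{assumption}

Set $\ell:=mw\in(0,\infty]$ and $\ell_*:=\min\{\ell,\lambda\}<\infty$. A transition from $X\in\W$ works as follows.
\begin{enumerate}
\item Draw independently $V_0\sim\sigma^{(X)}$, $T\sim\Unif(0,p(X))$ and $U_0\sim\Unif(0,1)$. If $m<\infty$, call $(-U_0\ell,(1-U_0)\ell)$ the \emph{frame} and $-U_0\ell+w\mathbb Z$ the \emph{grid}. If $m=\infty$, the frame is $\R$ and the grid is $-U_0w+w\mathbb Z$.
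\item \emph{Stepping-out.} Delete from the frame all grid points outside $\Lv(X,V_0,T)$. The component $(\theta_-,\theta_+)$ of the remaining set that contains $0$ is called the \emph{block}.
\item \emph{Shrinkage.} Close the block to a circle and draw proposals one after another. Each is uniform on the current \emph{bracket}, the component containing $0$ of the circle with all earlier proposals deleted. Let $\Theta$ be the first proposal in $\Lv(X,V_0,T)$.
\item Return $Y:=\gamma_{(X,V_0)}(\Theta)$.
\end{enumerate}
This is the geodesic slice sampler of \cite{DGHR,H}. For finite $m$, the variables $\Upsilon$ and $J$ used there are related to ours by $U_0\ell=\Upsilon+(J-1)w$. We write $\PP_x$ and $\E_x$ if $X=x$, so the kernel is $K(x,\cdot)=\PP_x(Y\in\cdot)$. Note that $|\Theta|\le\ell_*$. We also keep track of the final direction and the final position in the frame,
\[
	V:=\dot\gamma_{(X,V_0)}(\Theta),\qquad U:=\begin{cases}U_0+\Theta/\ell,&m<\infty,\\ U_0+\Theta/w\bmod1,&m=\infty.\end{cases}
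\]
Let $b(u):=\sin(\uppi u)$ if $m<\infty$, and $b:\equiv1$ if $m=\infty$.

The next assumption replaces the covering condition of \cite{H}. It asks that, with probability bounded below, the new point lies well inside the level set and the frame. Corollary \ref{C: compact} verifies it in terms of $p$ alone.

\begin{assumption}\label{A: cutoff}
There are constants $L,\beta\ge0$ and $\alpha,\varepsilon>0$, and a function $a:\M\times(0,\infty)\to[0,1]$ that is non-increasing in its second argument, such that the following holds with $q(x):=\int_0^\infty a(x,t)^2\,\d t$.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} For all $t$, the function $a(\cdot,t)$ is $L$-Lipschitz and vanishes outside $\Lv(t)$, and $a(\cdot,t)|\nabla q|\le2Lq$ wherever $q$ is differentiable.
\item\label{B2} Every minimizing geodesic with end points in $\{q>0\}$ stays in this set, and $\log q$ is $\beta$-semiconcave along it. The normalisation $\pi_q$ of $q\nu$ satisfies $\mathrm{LSI}(\alpha)$.
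\item\label{B3} The weight $\chi:=a(Y,T)^2b(U)^2$ satisfies $\E_x\chi\ge\varepsilon$ for all $x\in\W$.
\end{enumerate}
\end{assumption}

By \ref{B1}, $q$ is Lipschitz and $q\le p$. Finally, fix $r_0\in(0,\min\{\ell_*,D\}]$ such that, at all points within distance $\ell_*+D$ of $\W$, the injectivity radius is at least $r_0$ and the operator norms satisfy $|\mathcal R|\le r_0^{-2}$ and $|\nabla\mathcal R|\le r_0^{-3}$. Such a number exists by compactness. It enters only the prefactor of our bound.

\begin{theorem}\label{Thm: main}
Let $p$ be as above, let Assumptions \ref{A: hyper} and \ref{A: cutoff} hold, and let the sectional curvature be at least $-\kappa\le0$ on $\W$. Set
\begin{align*}
	\tau&:=(11+48LD)\Big(1+\frac{2(\beta+d\kappa)}\alpha\Big)+\frac{960}\alpha\Big(L^2+\frac d{\ell^2}\Big),\\
	P&:=\frac d\varepsilon+\frac{\ell_*+D}{r_0}+LD+\beta D^2 .
\end{align*}
Then every probability measure $\mu$ on $\W$ satisfies
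\begin{equation}\label{Eq: entropy contraction}
	\KL(\mu K\,|\,\pi)\le\Big(1-\frac\varepsilon\tau\Big)\KL(\mu\,|\,\pi),
\end{equation}
and for all $n\in\mathbb N$ we have
\begin{equation}\label{Eq: main}
	\sup_{x\in\W}\dtv\big(K^n(x,\cdot),\pi\big)\le CP\Big(1-\frac\varepsilon{2\tau}\Big)^n .
\end{equation}
In particular $n_{\mathrm{mix}}\le C\tau\varepsilon^{-1}\log P$.
\end{theorem}

\begin{proof}
Let $X\sim\pi$. By Lemma \ref{L: chords} we have $Y\sim\pi$, and given $Y$ the variables $V$, $T$ and $U$ are independent with laws $\sigma^{(Y)}$, $\Unif(0,p(Y))$ and $\Unif(0,1)$. For $f\ge0$ with finite entropy define $f_1$ by $f_1(Y)=\E[f(X)\mid Y]$, so that $(f\pi)K=f_1\pi$. Inequality \eqref{Eq: entropy contraction} is equivalent to
\begin{equation}\label{Eq: goal}
	\varepsilon\,\Ent_\pi f\le\tau\mathcal D,\qquad\text{where }\mathcal D:=\Ent_\pi f-\Ent_\pi f_1=\E\Psi\big(f(X),f_1(Y)\big).
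\end{equation}
By truncation and Fatou's lemma we may assume that $\log f$ is bounded. By homogeneity we may assume that $\E[\chi f(X)]=\bar\chi:=\E\chi$. Inside expectations, $f$ is from now on evaluated at $X$, and all other functions on $\M$ are evaluated at $Y$.

We use $\mathcal D$ through the following principle. Since $f\xi\le\Psi(f,f_1)+f_1(e^\xi-1)$ for every real $\xi$, any random variable $\xi$ satisfies
\begin{equation}\label{Eq: principle}
	\E[e^\xi\mid Y]\le1\quad\Longrightarrow\quad\E[f\xi]\le\mathcal D .
\end{equation}

\emph{Step 1: The weighted law of the new point.}
The conditional mean $\E[\chi\mid Y]$ is a constant multiple of $q/p$. On $\{q>0\}$ define $g$ by $g(Y)=\E[\chi f\mid Y]/\E[\chi\mid Y]$. Then $\log g$ is bounded, $\mu_0:=g\pi_q$ is a probability measure, and
\begin{equation}\label{Eq: weighted law}
	\E[\chi f\varphi]=\E[\chi g\varphi]=\bar\chi\int\varphi\,\d\mu_0
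\end{equation}
for bounded measurable $\varphi$. We have $\Psi(f,1)=\Psi(f,g)+f\log g+1-g$ and $\E[\chi(1-g)]=0$. As $g$ is the $\chi$-weighted conditional mean of $f$, also $\E[\chi\Psi(f,g)]\le\E[\chi\Psi(f,f_1)]\le\mathcal D$. With \ref{B3} we obtain
\begin{equation}\label{Eq: step 1}
	\varepsilon\,\Ent_\pi f\le\E[\chi\Psi(f,1)]\le\mathcal D+\bar\chi\,\KL(\mu_0\,|\,\pi_q).
\end{equation}

\emph{Step 2: A transport potential.}
Put
\[
	s:=\frac1{1+8LD},\qquad\Lambda:=\frac{2\uppi^2d}{\ell^2}+24L^2,\qquad\frac1h:=2(\beta+d\kappa)+4s\Lambda .
\]
Here $\Lambda>0$, because $\ell=\infty$ implies $\W\ne\M$ and hence $L>0$. Apply Lemma \ref{L: proximal} to $\mu_0$ and $h$. It provides a potential $\phi$ with associated map $F$ and displacement $r=|\nabla\phi|$, and a measure $\mu_1=e^\psi\pi_q=F_\sharp\mu_0$ with bounded $\psi$. Writing $\Delta:=\log g-\psi\circ F$ and
\[
	\mathcal J:=\int\Delta\,\d\mu_0=\KL(\mu_0\,|\,\pi_q)-\KL(\mu_1\,|\,\pi_q),\qquad\mathcal C:=\int r^2\,\d\mu_0,
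\]
the lemma states that
\begin{equation}\label{Eq: proximal}
	\mathcal C\le2h\mathcal J,\qquad\KL(\mu_0\,|\,\pi_q)\le\Big(1+\frac1{\alpha h}\Big)\mathcal J .
\end{equation}
For almost every $y\in\{q>0\}$ we have $q(F(y))>0$. Then $r\le D$, and by \ref{B2} the geodesic from $y$ to $F(y)$ lies in $\W$ and
\[
	\log q(F(y))-\log q(y)\le-\langle\nabla\log q,\nabla\phi\rangle+\beta r^2/2.
\]
Apply \eqref{Eq: Jacobian} to the densities of $\mu_0$ and $\mu_1$, and use $\Hess\phi(V,V)=Q(V,V)+\kappa r^2/3$. This gives, almost surely on $\{q(Y)>0\}$,
\begin{equation}\label{Eq: pointwise}
	\Delta+d\,\Hess\phi(V,V)\le\xi_1-\langle\nabla\log q,\nabla\phi\rangle+\frac{\beta+d\kappa}2\,r^2,
\end{equation}
where $\xi_1:=d\,Q(V,V)+\log\det(I-Q)$.

\emph{Step 3: Integration by parts.}
Condition on $(X,V_0,T,U_0)$ and write $\gamma=\gamma_{(X,V_0)}$. Call the components of the intersection of $\Lv(X,V_0,T)$ with the frame \emph{chords}, and regard $\chi$ as a function of the value $\theta$ of $\Theta$. On a chord $\mathsf I$ this function is Lipschitz. It vanishes at both end points, since each of them lies outside the level set or is an end point of the frame. The function $\phi\circ\gamma$ is semiconcave, so the singular part of its second derivative is non-positive. Therefore the almost everywhere derivatives satisfy
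\[
	\int_{\mathsf I}\big(\chi\,(\phi\circ\gamma)''+\dot\chi\,(\phi\circ\gamma)'\big)\,\d\theta\ge0 .
\]
By Lemma \ref{L: chords} the conditional density of $\Theta$ is constant on each chord. Moreover $(Y,T)$ has a density, so almost surely $\phi$ has a second order expansion at $Y$ and $a(\cdot,T)$ is differentiable at $Y$. Summing over the chords and integrating against $f(X)$ yields
\begin{equation}\label{Eq: parts}
	\E\Big[f\,\big(\chi\,\Hess\phi(V,V)+\dot\chi\,\langle\nabla\phi,V\rangle\big)\Big]\ge0 .
\end{equation}
The integrand is bounded above, so the expectation is well defined. By the chain rule,
\[
	\dot\chi=\langle\zeta,V\rangle+\vartheta,\qquad\zeta:=2ab^2\,\nabla a,\qquad\vartheta:=2a^2bb'/\ell,
\]
where $a$ and its spatial gradient are taken at $(Y,T)$ and $b,b'$ at $U$. Thus $\chi$, $\zeta$ and $\vartheta$ are functions of $(Y,T,U)$. By \ref{B1},
\begin{equation}\label{Eq: sizes}
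	|\zeta|\le2L\sqrt\chi,\qquad|\vartheta|\le\frac{2\uppi}\ell\sqrt\chi,\qquad\chi|\nabla\log q|\le2L\sqrt\chi .
\end{equation}
In particular the integrand of \eqref{Eq: parts} vanishes on $\{q(Y)=0\}$, and we set all $\xi_i$ to zero there. Multiply \eqref{Eq: pointwise} by $\chi f$, take expectations, and use \eqref{Eq: weighted law} and \eqref{Eq: parts}. The result is
\begin{equation}\label{Eq: four terms}
	\bar\chi\mathcal J\le\E\big[f(\chi\xi_1+\xi_2+\xi_3+\xi_4)\big]+\frac{\beta+d\kappa}2\,\bar\chi\,\mathcal C,
\end{equation}
with
\begin{gather*}
	\xi_2:=d\,\vartheta\langle\nabla\phi,V\rangle,\qquad
	\xi_3:=d\langle\zeta,V\rangle\langle\nabla\phi,V\rangle-\langle\zeta,\nabla\phi\rangle,\\
	\xi_4:=\langle\zeta-\chi\nabla\log q,\nabla\phi\rangle .
\end{gather*}

\emph{Step 4: Exponential moments.}
Let $\E_V$ denote the conditional expectation given $(Y,T,U)$. By \eqref{Eq: mgf} we have $\E_Ve^{\xi_1/2}\le1$. As $0\le\chi\le1$, Jensen's inequality gives $\E_Ve^{\chi\xi_1/2}\le1$. Next, \eqref{Eq: mgf} and \eqref{Eq: sizes} give
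\[
	\log\E_Ve^{s\xi_2}\le\tfrac12s^2d\,\vartheta^2r^2\le2\uppi^2d\,\ell^{-2}s^2\chi r^2 .
\]
For the other two terms we use that $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. The form $Q':=s(\zeta\otimes\nabla\phi+\nabla\phi\otimes\zeta)$ has norm at most $4sLD\le1/2$, and $s\xi_3=\frac d2Q'(V,V)-\frac12\mathrm{tr}\,Q'$. Hence
\[
	\log\E_Ve^{s\xi_3}\le-\tfrac12\log\det(I-Q')-\tfrac12\mathrm{tr}\,Q'\le\tfrac12\mathrm{tr}(Q'^2)\le8L^2s^2\chi r^2 .
\]
Differentiating the definition of $q$ under the integral shows that $\E[\zeta\mid Y]=\E[\chi\mid Y]\nabla\log q$, so $\E[\xi_4\mid Y]=0$. Since $|s\xi_4|\le4sLr\sqrt\chi\le1/2$,
\[
	\E\big[\exp(s\xi_4-16L^2s^2\chi r^2)\bigm|Y\big]\le\E[1+s\xi_4\mid Y]=1 .
\]
Apply \eqref{Eq: principle} to each of these four bounds and recall that $\E[f\chi r^2]=\bar\chi\,\mathcal C$. We get
\[
	\E[f\chi\xi_1]\le2\mathcal D,\qquad\E[f(\xi_2+\xi_3+\xi_4)]\le\frac3s\mathcal D+s\Lambda\,\bar\chi\,\mathcal C .
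\]
By the choice of $h$ and \eqref{Eq: proximal}, inequality \eqref{Eq: four terms} becomes
\[
	\bar\chi\mathcal J\le\Big(2+\frac3s\Big)\mathcal D+\frac{\bar\chi\,\mathcal C}{4h}\le\Big(2+\frac3s\Big)\mathcal D+\frac{\bar\chi\mathcal J}2 .
\]
Combining this with \eqref{Eq: step 1} and \eqref{Eq: proximal} gives
\[
	\varepsilon\,\Ent_\pi f\le\left[1+\Big(4+\frac6s\Big)\Big(1+\frac{2(\beta+d\kappa)}\alpha+\frac{4s\Lambda}\alpha\Big)\right]\mathcal D .
\]
We have $4+6/s=10+48LD$ and $(4+6/s)\,4s\Lambda\le40\Lambda\le960(L^2+d/\ell^2)$. So the bracket is at most $\tau$, which proves \eqref{Eq: goal} and \eqref{Eq: entropy contraction}.

\emph{Step 5: Arbitrary starting points.}
Let $\rho:=1-\varepsilon/(2\tau)$ and $e_n:=\sup_\mu\dtv(\mu K^n,\pi)$, where $\mu$ ranges over all probability measures on $\W$. By Lemma \ref{L: first step} we can write $\mu K=\frac\varepsilon4\mu'+(1-\frac\varepsilon4)\mu''$ with $\KL(\mu'\,|\,\pi)\le H_0:=CP^2$. Pinsker's inequality and \eqref{Eq: entropy contraction} give
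\[
	e_{n+1}\le\frac\varepsilon4\sqrt{H_0/2}\;\rho^n+\Big(1-\frac\varepsilon4\Big)e_n .
\]
Since $\rho\ge1-\varepsilon/8$, induction yields $e_n\le\max\{1,\sqrt{2H_0}\}\rho^n$. This is \eqref{Eq: main}.
\end{proof}

On a compact manifold, Assumption \ref{A: cutoff} can be replaced by a condition on the density, with no restriction on the hyperparameters.

\begin{corollary}\label{C: compact}
Let $\M$ be compact with sectional curvature at least $-\kappa\le0$, let $m\in\mathbb N$ and $w>0$, and put $\ell=mw$. Let $p>0$ be lower semicontinuous with
\[
	|\log p(x)-\log p(y)|\le B+G\,\dist(x,y),\qquad x,y\in\M,
\]
and let $\pi$ satisfy $\mathrm{LSI}(\alpha)$. Put $\beta:=G^2$ and
\begin{align*}
	\Gamma&:=(1+GD)\Big(1+\frac{\beta+d\kappa}\alpha\Big)+\frac1\alpha\Big(G^2+\frac d{\ell^2}\Big),\\
	P_0&:=de^B+(\ell+D)\big(r_0^{-1}+G+\sqrt{\beta+\kappa}\big).
\end{align*}
Then $\sup_{x\in\M}\dtv(K^n(x,\cdot),\pi)\le CP_0^2\rho^n$ for all $n\in\mathbb N$, where
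\[
	\rho=1-\frac c{\log^2(e+G\ell)\,\Gamma}\quad\text{if }B=0,\qquad\rho=1-\frac{c\,e^{-2B}}{(1+G\ell)\,\Gamma}\quad\text{if }B>0 .
\]
If $B=0$, one may instead take any $\beta\ge0$ such that $\log p$ is $\beta$-semiconcave along all geodesics.
\end{corollary}

\begin{proof}
Define $p_1$ and $p_2$ by
\begin{align*}
	\log p_1(x)&:=\inf_{y}\{\log p(y)+G\,\dist(x,y)\},\\
	\log p_2(x)&:=\min_y\{\log p_1(y)+\tfrac12G^2\dist(x,y)^2\}.
\end{align*}
Then $\log p_1$ is $G$-Lipschitz, $e^{-B}p\le p_1\le p$ and $e^{-1/2}p_1\le p_2\le p_1$. For $G=0$ both functions are constant. For $G>0$, a minimiser $y$ in the second formula has $r:=\dist(x,y)\le1/G$, since otherwise moving $y$ towards $x$ lowers the value. By the second variation formula, along any geodesic through $x$ the function $\log p_2$ is therefore touched from above at $x$ by a smooth function with slope of modulus at most $G^2r\le G$ and second derivative at most $G^2(1+\kappa r^2/3)$. So $\log p_2$ is $G$-Lipschitz and $(G^2+\kappa)$-semiconcave. For the last sentence of the corollary, take $p_2:=p_1=p$ instead.

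For $\delta\in(0,1/2]$ put
\[
	a(x,t):=\sqrt{\frac{p_2(x)}{p_1(x)}}\;\min\Big\{1,\ \frac1\delta\Big(1-\frac t{p_1(x)}\Big)_+\Big\}.
\]
Then $q$ is a constant multiple of $p_2$. Condition \ref{B1} holds with $L=2G/\delta$. Condition \ref{B2} holds with the constants $\beta+\kappa$ and $e^{-B-1/2}\alpha$. Also $a(Y,T)^2\ge e^{-1/2}$ whenever $T\le(1-\delta)p_1(Y)$.

If $B=0$, then $p_1=p$, and Lemma \ref{L: overshoot} gives \ref{B3} with $\varepsilon=c$ and $\delta=c/\log(e+G\ell)$.

If $B>0$, take $\delta=1/2$. With $\PP_x$-probability at least $e^{-B-2}/2$ we have $T\le e^{-2}p_1(x)$ and $U_0\in[\frac14,\frac34]$. In this case every $\theta$ with $|\theta|\le\min\{1/G,\ell/8\}$ satisfies $T\le p_1(\gamma_{(x,V_0)}(\theta))/2$, lies in the block, and leads to $U\in[\frac18,\frac78]$. The first proposal is such a $\theta$ with probability at least $c/(1+G\ell)$. So \ref{B3} holds with $\varepsilon=ce^{-B}/(1+G\ell)$.

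In both cases $\tau\le Ce^B\delta^{-2}\Gamma$ and $P\le CP_0^2$, and Theorem \ref{Thm: main} gives the claim.
\end{proof}

We compare the new rate with \eqref{Eq: old rate}, separately for the hyperparameters, the target and the state space.

\begin{remark}[Hyperparameters]
Corollary \ref{C: compact} depends on $m$ and $w$ only through $\ell=mw$, and it includes the range $\ell<D$, in which \eqref{Eq: old rate} is not available. As $\ell\to\infty$, the quantity $1-\rho_0$ decays at least like $1/\ell$, whereas for $B=0$ our bound loses only a squared logarithm.

The order $\ell^2/d$ for small $\ell$ cannot be improved. Let $p$ be constant, so that $\Theta$ is independent of $(X,V_0)$. Let $\varphi$ be a normalised Laplace eigenfunction in $L^2(\pi)$ for the first positive eigenvalue $\lambda_1$. By the Cauchy--Schwarz inequality and Liouville's theorem,
\[
	1-\langle\varphi,K\varphi\rangle_\pi=\tfrac12\E(\varphi(Y)-\varphi(X))^2\le\frac{\ell^2\lambda_1}{2d}.
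\]
By reversibility $\langle\varphi,K^{2n}\varphi\rangle_\pi\ge\langle\varphi,K\varphi\rangle_\pi^{2n}$. Hence every rate in \eqref{Eq: UE} satisfies $1-\rho\le\ell^2\lambda_1/(2d)$. On $\R^d/\mathbb Z^d$, where $\alpha=\lambda_1=4\uppi^2$, this matches the corollary up to an absolute factor. Like \cite{H}, we count transitions and not evaluations of $p$.
\end{remark}

\begin{remark}[Target distribution]
Assumption \ref{A: cutoff} is implied by the hypotheses of \cite[Theorem 1]{H}. To see this, choose $t_0>0$ and a ball $B_{2R}(x_0)\subseteq\Lv(t_0)$ so small that it is strongly convex and $\dist(x_0,\cdot)$ is convex on it. Put
\[
	a(x,t):=\min\{1,(2-\dist(x_0,x)/R)_+\}\,\mathbbm 1_{\{t<t_0\}}.
\]
Then \ref{B1} and \ref{B2} hold with $L=1/R$, $\beta=0$ and some $\alpha>0$, by comparison with a log-concave measure in normal coordinates. The proof in \cite{H}, restricted to levels below $t_0$, bounds $\PP_x(Y\in B_R(x_0),T<t_0)$ from below uniformly in $x$. It does so by replacing the density of $\Theta$ on the level set within the block by $1/\ell_*$. For finite $m$, discarding the values of $\theta$ with $U\notin[\delta,1-\delta]$ reduces this lower bound by at most $2\delta\ell/\ell_*$. Taking $\delta$ small gives \ref{B3}.

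The constants obtained in this way are poor. For very irregular targets, or strongly multimodal ones with small $\alpha$, the rate $\rho_0$ can be the better of the two. The gain occurs when $a$ can follow the level sets of $p$ at all heights, as in Corollary \ref{C: compact}. Then the last factor in \eqref{Eq: old rate} disappears. Example \ref{Ex: Stiefel} shows that the term $GD$ that takes its place is needed.
\end{remark}

\begin{remark}[State space and ambient Riemannian manifold]\label{R: space}
No volume appears in our rate. The injectivity radius and the upper curvature bounds enter the mixing time only through $\log P$. On $\R^d/\mathbb Z^d$ the first factor in \eqref{Eq: old rate bound} is at most $(\omega_{d-1}(\sqrt d/2)^d)^{-1}$, which is below $2^{-d}$ for large $d$. For a product density on this torus whose log-factors have bounded $C^2$-norms, Corollary \ref{C: compact} gives $n_{\mathrm{mix}}=O(d\log^3d)$ for all $1\le\ell\le d$.

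Without a condition on the boundary of $\W$ there is no polynomial bound. Let $p$ be the indicator of $(0,1)^d\subseteq\R^d$ and let $m=\infty$. With probability $1-2^{1-d}$ the direction $v$ has coordinates of both signs. For almost every such $v$, the length of the chord through $x$ tends to zero as $x\to0$. If the first $n$ directions are of this kind, the $n$th state therefore tends to the corner along with the starting point. Hence $\sup_x\dtv(K^n(x,\cdot),\pi)\ge(1-2^{1-d})^n$.
\end{remark}

We finish with two examples.

\begin{example}[Stiefel and Grassmann manifolds]\label{Ex: Stiefel}
Let $N\ge3$ and $1\le k<N$. Give $\mathrm{SO}(N)$ the bi-invariant metric $|A|^2=\frac12\mathrm{tr}(A^\top A)$. Let $\M$ be the Stiefel manifold of orthonormal $k$-frames or the Grassmann manifold of $k$-planes in $\R^N$, with the quotient metric. This includes the spheres and $\mathrm{SO}(N)$ itself.

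As a normal homogeneous space, $\M$ has non-negative sectional curvature and $\mathrm{Ric}\ge\frac{N-2}2I$, see \cite[Chapter 7]{Besse}. We have $d\le Nk$. Also $D\le\uppi\sqrt k$, because any two frames are related by a rotation with at most $k$ non-zero angles. The tensors $\mathcal R$ and $\nabla\mathcal R$ are fixed expressions in Lie brackets and orthogonal projections, so their norms are at most $C$. Unit speed geodesics are curves $e^{\theta A}x$ of frames or $e^{\theta A}xe^{-\theta A}$ of projectors. In the Frobenius norm they have speed at least $1$ and acceleration at most $C$, so closed geodesics have length at least $c$. By Klingenberg's lemma we may take $r_0=c$ if $\ell\ge1$.

Let $\sqrt k\le mw\le N^2$, and let $\log p$ be any $C^2$ function with
\[
	\|\Hess\log p\|\le s\le\frac{N-2}4 .
\]
Its gradient vanishes somewhere, so we may take $G=sD$, $\beta=s$ and $\alpha=(N-2)/4$. Then $\Gamma\le C(1+sk)$, and Corollary \ref{C: compact} gives
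\begin{equation}\label{Eq: Stiefel}
	n_{\mathrm{mix}}\le C(1+sk)\log^3N .
\end{equation}

On Stiefel manifolds with $k(N-2)\ge512$ this is optimal up to the logarithms. Fix a frame $x_0$ and let $\varphi(x):=\mathrm{tr}(x_0^\top x)$, so that $|\nabla\varphi|^2\le2k$ and $\|\Hess\varphi\|\le2$. Consider the von Mises--Fisher density $p=e^{s\varphi/8}$, which belongs to the class above. For $0\le u\le s/8$, the log-Sobolev inequality bounds the variance of $\varphi$ under the normalisation of $e^{u\varphi}\nu$ by $8k/(N-2)$. This variance is the derivative in $u$ of the mean, which vanishes at $u=0$. So all these means are at most $k/4$, and Chebyshev's inequality gives $\pi(\varphi>k/2)\le1/4$.

In one transition $\log p$ drops by at most $\log(p(X)/T)$, a standard exponential variable. To get from $x_0$ to $\{\varphi\le k/2\}$ it must drop by $sk/16$. Within $n$ steps this has probability at most $16n/(sk)$. Therefore
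\[
	\dtv\big(K^n(x_0,\cdot),\pi\big)\ge\tfrac12\qquad\text{for }n\le sk/64 .
\]
For the same target, the bound on the means gives $Z\le\nu(\M)e^{sk/32}$. So \eqref{Eq: old rate bound} yields $1-\rho_0\le e^{-3sk/32}$, to be compared with \eqref{Eq: Stiefel}.
\end{example}

\begin{example}[Hit-and-run algorithm]
Let $\W\subseteq\R^d$ be bounded, convex, and a union of open balls of radius $R$. Take $p=\mathbbm 1_\W$ and $m=\infty$. Here $1-\rho_0=\Leb(\W)/(\omega_{d-1}D^d)\le2^{-d}$. The function $u:=\dist(\cdot,\R^d\setminus\W)$ is concave on $\W$. Thus
\[
	a(x,t):=\min\{1,8d\,u(x)/R\}\,\mathbbm 1_{\{t<1\}}
\]
satisfies \ref{B1} and \ref{B2} with $L=8d/R$, $\beta=0$ and $\alpha=c/D^2$.

Let $x\in B_R(z)\subseteq\W$, and let $e$ be a unit vector parallel to $x-z$. The point of the chord closest to $z$ has $u\ge R\langle e,V_0\rangle^2/2$. By the Paley--Zygmund inequality this is at least $R/(4d)$ with probability at least $1/12$. By concavity, $u\ge R/(8d)$ then holds on half of the chord. So \ref{B3} holds with $\varepsilon=1/24$, and Theorem \ref{Thm: main} with $r_0=D$ gives
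\[
	\sup_{x\in\W}\dtv\big(K^n(x,\cdot),\pi\big)\le\frac{CdD}R\Big(1-\frac{cR^2}{d^2D^2}\Big)^n .
\]
A polynomial mixing time, with $d^3$ in place of $d^2$, also follows by combining this one-step estimate with \cite{LV}.
\end{example}

\section*{Appendix.}
\appendix
\section{Stepping-out and shrinkage}
The first lemma describes a transition with its auxiliary variables retained. The symmetry used in its proof is the one behind the known reversibility of the sampler \cite{Neal,DGHR}. Recall that the chords are the components of the intersection of $\Lv(X,V_0,T)$ with the frame.

\begin{lemma}\label{L: chords}
Given $(X,V_0,T,U_0)=z$, the variable $\Theta$ has a Lebesgue density $j(z,\cdot)$ that is constant on each chord and zero elsewhere. If $X\sim\pi$, then $(Y,V,T,U)$ has the same law as $(X,V_0,T,U_0)$.
\end{lemma}

\begin{proof}
A chord contains no deleted grid point and no rejected proposal. So it is either contained in the block or disjoint from it, and the same holds for every bracket. Each bracket contains the chord of $0$, hence the shrinkage procedure stops almost surely.

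Let $y_1,\dots,y_n$ be points of the block outside the level set, and let $\mathsf B_i$ be the bracket after deleting $y_1,\dots,y_i$. The joint density for rejecting $y_1,\dots,y_n$ and then accepting a point $\theta$ of the level set is
\[
	\prod_{i=1}^n\frac{\mathbbm 1_{\mathsf B_{i-1}}(y_i)}{\Leb(\mathsf B_{i-1})}\cdot\frac{\mathbbm 1_{\mathsf B_n}(\theta)}{\Leb(\mathsf B_n)} .
\]
This is constant in $\theta$ on each chord. Integrating over the $y_i$ and summing over $n\ge0$ proves the first claim.

If $\theta\in\mathsf B_n$, then a run started at $\theta$, with the same level set, frame, grid and rejected proposals, has the same block and the same brackets. Let $\Phi_\theta(z)$ be the value of $(Y,V,T,U)$ for $\Theta=\theta$. Passing from $z$ to $\Phi_\theta(z)$ shifts level set, frame and grid by $-\theta$. Therefore $j(z,\theta)=j(\Phi_\theta(z),-\theta)$, where $j(z,\cdot):=0$ if $z=(x,v,t,u)$ violates $t<p(x)$ or, for finite $m$, $0<u<1$. By Liouville's theorem $\Phi_\theta$ preserves $\d z:=\nu(\d x)\sigma^{(x)}(\d v)\,\d t\,\d u$. For measurable $\varphi\ge0$ it follows that
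\[
	\iint\varphi(\Phi_\theta(z))\,j(z,\theta)\,\d\theta\,\d z=\iint\varphi(z)\,j(z,-\theta)\,\d\theta\,\d z=\int_{\{t<p(x),\,0<u<1\}}\varphi\,\d z .
\]
Dividing by $Z$ gives the second claim.
\end{proof}

The next lemma shows that, from any starting point, the new point has a fixed chance to clear the level by a logarithmically small margin.

\begin{lemma}\label{L: overshoot}
There is an absolute constant $c_0\in(0,1/2)$ with the following property. If $\W=\M$, $\log p$ is $G$-Lipschitz and $\delta:=c_0/\log(e+G\ell)$, then for all $x\in\M$
\[
	\PP_x\big(T\le(1-\delta)p(Y),\ c_0\le U\le1-c_0\big)\ge\tfrac1{64}.
\]
\end{lemma}

\begin{proof}
Note that $m<\infty$. We first construct an event $E$ of probability at least $1/32$ such that, given $(V_0,T,U_0)$, the law of $\Theta$ restricted to $E$ has density at most $64/|\theta|$.

Condition on $V_0$ and $T$, and put $\mathsf S:=\Lv(x,V_0,T)$. Let $E_1$ be the event that the first proposal is accepted, and let
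\[
	A_+:=\{\theta_+\ge w,\ \theta_+\ge-\theta_-\},\quad A_-:=\{-\theta_-\ge w,\ -\theta_->\theta_+\},\quad A:=A_+\cup A_- .
\]
For $y\ge w$ the interval $(0,y)$ almost surely contains at least $y/(2w)$ grid points. They all lie in $\mathsf S$ if $\theta_+\ge y$. The expected number of grid points in $\mathsf S\cap(0,y)$ is $\Leb(\mathsf S\cap(0,y))/w$, and so
\[
	\Leb(\mathsf S\cap(0,y))\ge\frac y2\,\PP(\theta_+\ge y).
\]
On $A_+$ the block has length at most $2\theta_+$. With an independent copy $\theta_+'$ of $\theta_+$ we get by symmetry
\[
	\PP(E_1\cap A_+)\ge\tfrac14\PP(A_+,\ \theta_+'\ge\theta_+)\ge\tfrac18\PP(A_+)^2 .
\]
The same holds for $A_-$, hence $\PP(E_1\cap A)\ge\PP(A)^2/16$. Outside $A$ the block is the single grid cell containing $0$. Let $E_2$ be the event that $A$ fails and $0$ has distance at least $w/64$ from the grid. Then $E:=(E_1\cap A)\cup E_2$ satisfies
\[
	\PP(E)\ge\frac{\PP(A)^2}{16}+1-\PP(A)-\frac1{32}\ge\frac1{32}.
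\]

Now condition also on $U_0$. On $E_1$ the density of $\Theta$ is at most $1/(\theta_+-\theta_-)\le1/|\theta|$. On $E_2$, a point $\theta$ of the block has distance $y:=\min\{|\theta|,w-|\theta|\}\ge|\theta|/63$ from $0$ on the circle. The first proposal contributes at most $1/w$ to the density at $\theta$. A later proposal contributes $1/\Leb(\mathsf B)$ if its bracket $\mathsf B$ contains $\theta$. In that case it falls between $0$ and $\theta$ in the arc $\mathsf B$ with conditional probability at least $y/\Leb(\mathsf B)$. This can happen at most once, since it ends the procedure or removes $\theta$ from the bracket. So the later proposals contribute at most $1/y$ in expectation, and the density is at most $1/w+1/y\le64/|\theta|$.

We drop the conditioning. Let $s:=1/400$ and $c_0\le s/2$. If $U_0\in[s,1-s]$, the values of $\theta$ leading to $U\notin[c_0,1-c_0]$ form a set of length $2c_0\ell$ on which $|\theta|\ge s\ell/2$. Hence
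\[
	\PP_x(E,\ U\notin[c_0,1-c_0])\le2s+256c_0/s .
\]
If $T\le(1-s)p(x)$ and $G|\Theta|\le s/2$, then $T\le(1-\delta)p(Y)$. For fixed $V_0$ and $\theta$, the level $T$ lies between $(1-\delta)p(\gamma_{(x,V_0)}(\theta))$ and $p(\gamma_{(x,V_0)}(\theta))$ with probability at most $\delta$. By Fubini's theorem,
\[
	\PP_x\big(E,\ T>(1-\delta)p(Y)\big)\le s+\delta\int_{\{s/(2G)<|\theta|<\ell\}}\frac{64}{|\theta|}\,\d\theta\le s+Cc_0 .
\]
As $3s<1/64$, the two bounds add up to at most $1/64$ if $c_0$ is small enough.
\end{proof}

\section{A proximal step for the entropy}
The measure $\mu_1$ below is one step of the scheme of Jordan, Kinderlehrer and Otto \cite{JKO}. The estimate is a dual form of the hypercontractivity of Hamilton--Jacobi equations \cite{BoGL}. We include a direct proof, which uses Gangbo's variational argument \cite{Gangbo}.

\begin{lemma}\label{L: proximal}
Let $\pi_q\ll\nu$ have compact support $\mathsf X$ and satisfy $\mathrm{LSI}(\alpha)$. Let $h>0$, and let $\mu_0$ be a probability measure with $\KL(\mu_0\,|\,\pi_q)<\infty$. Then there is $\psi\in C(\mathsf X)$ such that the map $F$ associated with
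\[
	\phi(x):=\min_{y\in\mathsf X}\{h\psi(y)+\tfrac12\dist(x,y)^2\}
\]
pushes $\mu_0$ forward to $\mu_1:=e^\psi\pi_q$, and $\mathcal J:=\KL(\mu_0\,|\,\pi_q)-\KL(\mu_1\,|\,\pi_q)$ and $\mathcal C:=\int|\nabla\phi|^2\d\mu_0$ satisfy \eqref{Eq: proximal}.
\end{lemma}

\begin{proof}
Write $\phi_\psi$ for the potential belonging to $\psi\in C(\mathsf X)$, and consider
\[
	\mathcal F(\psi):=\frac1h\int\phi_\psi\,\d\mu_0-\log\int e^\psi\,\d\pi_q .
\]
Since $\phi_\psi\le h\psi$ on $\mathsf X$, the Donsker--Varadhan inequality gives $\mathcal F\le\KL(\mu_0\,|\,\pi_q)$. Adding a constant to $\psi$ does not change $\mathcal F$. Replacing $h\psi$ by
\begin{equation}\label{Eq: conjugate}
	y\mapsto\max_{x\in\mathsf X}\{\phi_\psi(x)-\tfrac12\dist(x,y)^2\}
\end{equation}
does not increase $\psi$ and leaves $\phi_\psi$ unchanged on $\mathsf X$. Functions of this form are uniformly Lipschitz on $\mathsf X$. By the Arzel\`a--Ascoli theorem, $\mathcal F$ has a maximiser $\psi$ with $\int e^\psi\d\pi_q=1$ for which $h\psi$ equals \eqref{Eq: conjugate}. That formula extends $\psi$ to a locally Lipschitz function on $\M$.

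Let $\varphi\in C(\mathsf X)$. At every $x$ with a unique minimiser $F(x)$, the derivative of $\phi_{\psi+t\varphi}(x)$ at $t=0$ is $h\varphi(F(x))$. The difference quotients are bounded by $h\|\varphi\|_\infty$. So maximality gives $\int\varphi\circ F\,\d\mu_0=\int\varphi\,\d\mu_1$, that is, $F_\sharp\mu_0=\mu_1$. Consequently
\[
	\KL(\mu_1\,|\,\pi_q)+\frac{\mathcal C}{2h}=\mathcal F(\psi)\le\KL(\mu_0\,|\,\pi_q),
\]
which is the first inequality in \eqref{Eq: proximal}.

By \eqref{Eq: conjugate}, for $x\in\mathsf X$ the function $h\psi+\frac12\dist(x,\cdot)^2$ attains its minimum over all of $\M$ at $F(x)$. Thus $h|\nabla\psi|(F(x))\le\dist(x,F(x))$ whenever $\psi$ is differentiable at $F(x)$. This holds for $\mu_0$-almost every $x$, as $\mu_1\ll\nu$. The log-Sobolev inequality yields
\[
	\KL(\mu_1\,|\,\pi_q)\le\frac{\mathcal C}{2\alpha h^2}\le\frac{\mathcal J}{\alpha h},
\]
and the second inequality in \eqref{Eq: proximal} follows.
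\end{proof}

\section{The first step of the chain}
\begin{lemma}\label{L: first step}
In the setting of Theorem \ref{Thm: main}, for every probability measure $\mu$ on $\W$ there are probability measures $\mu'$ and $\mu''$ such that $\mu K=\frac\varepsilon4\mu'+(1-\frac\varepsilon4)\mu''$ and $\mu'\le e^{CP^2}\pi$.
\end{lemma}

\begin{proof}
Rescaling all lengths, including $w$, changes neither $K$ nor $P$. So assume $r_0=1$. Then $\ell_*,D\ge1$, and each of $\ell_*$, $D$, $L$ and $d/\varepsilon$ is at most $P$. It suffices to find an event $E$ such that, for all $x\in\W$, we have $\PP_x(E)\ge\varepsilon/4$ and $\PP_x(E,\,Y\in\cdot)\le e^{CP^2}\pi$. Put
\[
	M_1:=\frac{L+\uppi}\varepsilon,\quad s:=\frac\varepsilon{16M_1d\ell_*},\quad\delta:=se^{-2\ell_*},\quad M_2:=7e^{3\ell_*},\quad s_0:=\frac{\delta^2}{8M_2^2}.
\]
Let $\mathsf G_x$ be the set of $z\in T_x\M$ with $s\le|z|\le\ell_*$ at which all singular values of $\d\Exp_x$ are at least $\delta$. We take
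\[
	E:=\{\chi\ge\varepsilon/2,\ \Theta V_0\in\mathsf G_X\}.
\]

\emph{The density of $\Theta$.}
By \ref{B3}, $\PP_x(\chi\ge\varepsilon/2)\ge\varepsilon/2$. On a chord, $\sqrt\chi$ is $(L+\uppi)$-Lipschitz and vanishes at both ends. So a chord on which $\chi$ reaches $\varepsilon/2$ has length at least $1/M_1$. By Lemma \ref{L: chords}, the law of $(V_0,\Theta)$ restricted to $\{\chi\ge\varepsilon/2\}$ is at most $M_1\,\sigma^{(x)}\otimes\Leb$.

\emph{The probability of $E$.}
Fix a unit vector $v\in T_x\M$. In a parallel orthonormal frame along $\gamma_{(x,v)}$, let $J$ be the matrix solution of the Jacobi equation $J''+RJ=0$ with $J(0)=0$ and $J'(0)=I$. Then $\d\Exp_x|_{\theta v}=J(\theta)/\theta$, and $|R|\le1$ on $[-\ell_*-1,\ell_*+1]$. By the Morse--Schoenberg comparison theorem, $J$ is singular at no more than $1+2(d-1)(\ell_*+1)/\uppi\le2d\ell_*$ times in this interval, including $0$.

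Suppose that $\theta\in[-\ell_*,\ell_*]$ has distance at least $s$ from these times. On $(\theta-s,\theta+s)$ the matrix $S:=J'J^{-1}$ is symmetric and solves $S'=-S^2-R$. For a unit vector $e$, the function $y:=\langle Se,e\rangle$ thus satisfies $y'\le1-y^2$. As it does not blow up within time $s$ in either direction, $|y(\theta)|\le\coth s$. Hence $|S(\theta)|\le\coth s$. Gronwall's inequality gives $|Je|^2+|J'e|^2\ge e^{-2|\theta|}$, and therefore
\[
	\frac{|J(\theta)e|}{|\theta|}\ge\frac{e^{-\ell_*}}{\ell_*\sqrt{1+\coth^2s}}\ge\frac{se^{-\ell_*}}{2\ell_*}\ge\delta .
\]
So $\theta v\in\mathsf G_x$ for all $\theta\in[-\ell_*,\ell_*]$ outside a set of length at most $4sd\ell_*$. It follows that $\PP_x(E)\ge\varepsilon/2-4sd\ell_*M_1=\varepsilon/4$.

\emph{The multiplicity of $\Exp_x$ on $\mathsf G_x$.}
Let $z+ue$ be a unit speed segment in the ball of radius $\ell_*$ of $T_x\M$, and put $\eta(u):=\Exp_x(z+ue)$. For the variation $\Exp_x(t(z+ue))$, $0\le t\le1$, let $J_1$ be the derivative in $u$ and $J_2$ the covariant derivative of $J_1$ in $u$. Primes denote covariant derivatives in $t$. The Jacobi equation gives $\ell_*|J_1|+|J_1'|\le e^{\ell_*}$. Differentiating it in $u$ and commuting the derivatives gives
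\[
	|J_2''|\le\ell_*^2|J_2|+2\ell_*^2|J_1|^2+5\ell_*|J_1||J_1'|,\qquad J_2(0)=J_2'(0)=0,
\]
where the middle term comes from $\nabla\mathcal R$ and the others from $\mathcal R$. By Gronwall's inequality, the speed and the covariant acceleration of $\eta$ are at most $M_2$.

Now let $z\in\mathsf G_x$ and $0\le u<s_0$. Then $|\dot\eta(u)|\ge\delta/2$ and $\dist(\eta(0),\eta(u))\le M_2u<1$. On the unit ball around $\eta(0)$, the Hessian of $\frac12\dist(\eta(0),\cdot)^2$ is at least $\frac12I$. Hence
\[
	\frac{\d^2}{\d u^2}\,\frac12\dist(\eta(0),\eta(u))^2\ge\frac{\delta^2}8-M_2^2u>0,
\]
and $\eta(u)\ne\eta(0)$ for $0<u\le s_0$. So distinct points of $\mathsf G_x$ with the same image are at least $s_0$ apart. There are at most $(3\ell_*/s_0)^d$ of them.

\emph{The density of $Y$.}
By polar coordinates, the law of $\Theta V_0$ restricted to $E$ has Lebesgue density at most $2M_1/(\omega_{d-1}s^{d-1})$. The area formula gives
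\begin{equation}\label{Eq: density}
	\PP_x(E,\,Y\in\cdot)\le\frac{2M_1}{\omega_{d-1}s^{d-1}}\Big(\frac{3\ell_*}{s_0\delta}\Big)^d\,\nu\le\frac{e^{CP^2}}{\omega_{d-1}}\,\nu .
\end{equation}
It remains to bound $Z/p(Y)$ on $E$. There $a(Y,T)\ge\sqrt{\varepsilon/2}$. So $q(Y)>0$, and by \ref{B1} and \eqref{Eq: density} we have $|\nabla\log q(Y)|\le3L/\sqrt\varepsilon$ almost surely. By \ref{B2},
\[
	\|q\|_\infty\le q(Y)\exp\big(3LD/\sqrt\varepsilon+\beta D^2/2\big)\le e^{CP^2}p(Y).
\]
Integrating \ref{B3} against $\pi$ and using Lemma \ref{L: chords} gives $\varepsilon Z\le\int q\,\d\nu\le\nu(\W)\|q\|_\infty$. By volume comparison $\nu(\W)\le\omega_{d-1}e^{dD}$. Thus $Z/p(Y)\le\omega_{d-1}e^{CP^2}$ almost surely on $E$. Together with \eqref{Eq: density} this proves the lemma.
\end{proof}

\end{document}
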